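# Dynamic Aggregative Variational Inequalities: Turnpike Theorems for Arbitrary Discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the Selten–Szidarovszky technique to forward-looking players who pay for changing their strategies. Each marginal payoff is supposed to be decreasing in the player's share and, at a fixed share, in the aggregate. We also assume single crossing, effective compactness and a condition at the origin. Then every bounded solution of the dynamic variational inequality converges to the unique solution of the static one. This holds for any number of players, all player-specific discount factors, and all differentiable strictly convex adjustment costs that are minimal at zero. Neither a potential, nor diagonal dominance, nor monotonicity of the variational inequality is needed. In discrete time solutions exist, and convergence is uniform in the horizon and the discount factors. In continuous time we prove convergence for strongly convex adjustment costs. Under Fisher–Hahn conditions we also treat irreversible investment with a common depreciation rate. The results apply to open-loop Nash equilibria of Cournot oligopolies and contests. A periodic equilibrium shows that single crossing alone is not enough.

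**Keywords** Variational inequality · Selten–Szidarovszky technique · Turnpike theorem · Open-loop Nash equilibrium · Sum-aggregative game

**Mathematics Subject Classification** 90C33 · 91A10 · 91A23 · 91A25

## 1 Introduction

A unique equilibrium of a static model is usually read as a prediction for the long run. If players look ahead and adjustment is costly, this reading needs a turnpike theorem: all equilibrium paths should approach the static equilibrium. Discounting is a serious obstacle, since even optimal paths of a concave problem can cycle or be chaotic [1]. For a single decision maker, separable adjustment costs remove the obstacle [17]. For nonlinear games without a potential, the global results known to us use one of the two standard conditions for uniqueness. Fershtman and Muller [7, 8] treat two players under a dominance condition on second derivatives. Carlson and Haurie [3] use Rosen's diagonal strict concavity [16]. Recent work deals with displacement monotone games [4] and linear-quadratic games [19].

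For static games with an aggregative structure, both standard conditions are unnecessarily restrictive. Von Mouche and Szidarovszky [21] consider, with $N:=\{1,\dots,n\}$ and $x_N:=\sum_{i\in N}x_i$, the aggregative variational inequality on $\mathbb R^n_+$. In complementarity form it reads

$$\mathrm{AVI}:\qquad t_i(x_i,x_N)\le 0,\quad\text{with equality if }x_i>0\qquad(i\in N).\tag{1}$$

They obtain uniqueness from conditions on each $t_i$ separately, by the Selten–Szidarovszky technique (SS-technique) of [18, 20]; see also [5]. The aim of the present article is to show that conditions of this kind also determine the long-run behaviour of forward-looking players, however they discount.

Write $v_i(k):=x_i(k)-x_i(k-1)$. Let $q_i$ be the marginal adjustment cost of player $i$ and $\beta_i\in[0,1]$ the discount factor. We study

$$\mathrm{DAVI}:\qquad t_i\big(x_i(k),x_N(k)\big)\le q_i\big(v_i(k)\big)-\beta_i\,q_i\big(v_i(k+1)\big),\quad\text{with equality if }x_i(k)>0.\tag{2}$$

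This system describes the open-loop Nash equilibria of games with adjustment costs, such as the Cournot models in [6, 13].

Our main result is Theorem 3.1. Suppose that each $t_i(sy,y)$ is decreasing in $s$ and in $y$, that the assumptions LFH′, RA and EC of [21] hold, and that a condition at the origin is met. Suppose also that each $q_i$ is continuous and strictly increasing with $q_i(0)=0$. Then all bounded solutions of DAVI approach the unique solution of AVI, uniformly in the horizon and the discount factors.

The SS-technique rests on the fact that the shares sum to one. Consequently, the products of the change in a share and the change in the aggregate sum to zero over the players. We cut the path of each player into *runs*, during which the player moves in one direction faster than a given speed. Over a complete run, optimality forces share and aggregate to move in opposite directions. Integration over all speeds shows that persistent motion contradicts the zero sum. Products of velocities also occur in [2, 9], and the decomposition by levels recalls the arguments for monotone nonlinearities in [22]. Their combination with shares seems to be new.

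The closest dynamic result under conditions of SS-type is due to Ghosh [10, Theorem 5.1]. He proves convergence of myopic continuous best-response dynamics with player-specific speeds, along trajectories whose aggregate is bounded and stays away from zero. His conditions concern best replies only. Example 6.1 shows that such conditions cannot settle the forward-looking problem.

Section 2 contains the assumptions and some static lemmas. Section 3 treats DAVI, including existence and, under stronger assumptions, a geometric rate. Section 4 deals with continuous time, for strongly increasing $q_i$. Section 5 deals with irreversible investment, under Fisher–Hahn conditions and a common depreciation rate. Section 6 translates the results to games and applies them to Cournot oligopolies and contests.

## 2 SS-Technique; Static Part

### 2.1 Setting

Throughout, $n\ge2$. The words 'decreasing' and 'increasing' are meant weakly, $\|\cdot\|$ is the Euclidean norm, and $u_+:=\max\{u,0\}$. Let

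$$\Delta:=\{(x,y)\in\mathbb R_+^2\mid x\le y\},\qquad \Delta^+:=\Delta\setminus\{(0,0)\}.$$

Each function $t_i:\Delta\to\mathbb R\cup\{+\infty\}$ is supposed to be real-valued and continuous on $\Delta^+$.

A *state* is a pair $(s,y)\in[0,1]\times\mathbb R_+$, and its *size* is $sy$. Put

$$g_i(s,y):=t_i(sy,y).$$

At $\mathbf x\in\mathbb R^n_+$ the *share* of $i$ is $s_i:=x_i/x_N$, with $s_i:=1/n$ if $\mathbf x=\mathbf 0$. The state of $i$ is $(s_i,x_N)$. So the shares always sum to $1$, and the state of $i$ has size $x_i$.

### 2.2 Assumptions

Following [21], a function on a real interval has the *AMSCFA-property* if it is positive to the left and negative to the right of each of its zeros. The following five conditions, required for every $i\in N$, are called the *basic assumptions*.

**MON.** $g_i$ is decreasing in each variable.

**LFH′.** For every $y>0$, $g_i(\cdot,y)$ has the AMSCFA-property.

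**RA.** For every $s\in\,]0,1]$, $g_i(s,\cdot)$ has the AMSCFA-property on $\mathbb R_{++}$.

**EC.** There is $\bar x_i>0$ with $t_i(x,y)<0$ whenever $\bar x_i\le x\le y$.

**ORI.** Either (a) all $t_i$ are real-valued and continuous on $\Delta$, or (b) $\lim_{y\downarrow0}g_i(1/n,y)=+\infty$ for all $i$.

For smooth $t_i$, MON says that $D_1t_i\le0$, that $(xD_1+yD_2)t_i\le0$, and that $t_i$ is maximal at the origin. It does not fix the sign of $D_2t_i$. Away from the origin, MON holds as soon as LFH′ and RA survive every change of unit costs, i.e. hold for $t_i-c$ for all $c\in\mathbb R$.

**Lemma 2.1** *Suppose MON holds.*

1. *Each $t_i$ is bounded below on bounded sets.*
2. *If ORI(b) holds, then $t_i(0,0)=+\infty$, and $\sum_it_i(x_i,x_N)\to+\infty$ as $\mathbf x\to\mathbf 0$.* ⋄

**Proof** 1. For $M>0$ and $y\le M$ we have $g_i(s,y)\ge g_i(1,M)$.

2. The first statement follows from MON. For the second, some $i$ has share at most $1/n$, and for this $i$ we have $t_i(x_i,x_N)\ge g_i(1/n,x_N)$. Apply part 1 to the others. □

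### 2.3 Semi-uniqueness

The next result is a variant of those in [5] and [21, Theorem 3.3].

**Proposition 2.1** *If MON, LFH′ and RA hold, then AVI has at most one solution.* ⋄

**Proof** Let $\mathbf x\ne\mathbf x'$ be solutions, with aggregates $y\le y'$ and shares $s_i,s_i'$.

If $y<y'$, choose $i$ with $s_i'>0$ and $s_i\le s_i'$. Then $g_i(s_i',y')=0$, so MON and RA give $g_i(s_i,y)\ge g_i(s_i',\frac{y+y'}2)>0$.

If $y=y'$, choose $i$ with $s_i<s_i'$. Now LFH′ gives $g_i(s_i,y)>0$. Both cases contradict (1). □

### 2.4 Pairs of States

For states $P=(s,y)$ and $P'=(s',y')$ with sizes $x<x'$, define

$$\varphi(P,P'):=\frac{(s'-s)(y'-y)}{x'-x},\qquad m(P,P'):=\min\Big\{\ln\frac{s'}s,\ \ln\frac{y'}y\Big\}.$$

Here $s',y'>0$, and a logarithm with denominator $0$ is read as $+\infty$. Note that

$$m(P,P')\le\tfrac12\ln(x'/x).\tag{3}$$

**Lemma 2.2**

1. *$\varphi(P,P')\le1$. If $P_0,\dots,P_l$ have strictly increasing sizes, then $\sum_{j=1}^l\varphi(P_{j-1},P_j)\le m(P_0,P_l)$.*
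2. *Under MON, $g_i(P')>g_i(P)$ implies $m(P,P')<0$.*
3. *Under MON, for all $c,\eta,M>0$ there is $\omega>0$ with the following property: if $x'\ge c$, $y'\le M$ and $g_i(P')\ge g_i(P)+\eta$, then $m(P,P')\le-\omega$.* ⋄

**Proof** 1. The identity

$$\frac{(y'-y)(x'-x)}{y'}-(s'-s)(y'-y)=\frac{s\,(y'-y)^2}{y'}$$

shows that $\varphi(P,P')\le1-y/y'\le\min\{1,\ln(y'/y)\}$. Exchanging the two coordinates gives $\varphi(P,P')\le\ln(s'/s)$. Both logarithmic bounds telescope.

2. If $m(P,P')\ge0$, then $P'\ge P$ coordinatewise, so $g_i(P')\le g_i(P)$.

3. If $m(P,P')>-\omega$, then $g_i(P)\ge g_i(\min\{1,e^\omega s'\},e^\omega y')$. The function $g_i$ is uniformly continuous on $[0,1]\times[c,2M]$. So for a sufficiently small $\omega$, independent of $P'$, the right-hand side exceeds $g_i(P')-\eta$. □

## 3 SS-Technique; Discrete Time

### 3.1 Setting

We are given a horizon $T\in\{1,2,\dots\}\cup\{\infty\}$, an initial point $\mathbf x(0)\in\mathbb R^n_+$, and numbers $\beta_i\in[0,1]$. We are also given continuous strictly increasing functions $q_i:\mathbb R\to\mathbb R$ with $q_i(0)=0$. If $T$ is finite, put $\mathbf v(T+1):=\mathbf 0$; this expresses that the terminal point is free.

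A *solution* of DAVI is a bounded sequence $\mathbf x(k)\in\mathbb R^n_+$ that satisfies (2) for all $i\in N$ and all periods $1\le k\le T$. We write $y(k):=x_N(k)$ and $t_i[k]:=t_i(x_i(k),y(k))$. The share of $i$ is $s_i(k)$, and $\nabla z(k):=z(k)-z(k-1)$ for any sequence $z$.

### 3.2 Existence

**Lemma 3.1** *If EC holds, then each solution of DAVI satisfies $x_i(k)\le\max\{x_i(0),\bar x_i\}$.* ⋄

**Proof** Suppose $k$ is the first period in which this fails. Then $v_i(k)>0$ and $t_i[k]<0$. The equality in (2) gives $\beta_iq_i(v_i(k+1))>q_i(v_i(k))>0$. Hence $k<T$ and $v_i(k+1)>v_i(k)$. Repeating the argument shows that $T=\infty$ and that $x_i$ is unbounded, a contradiction. □

**Proposition 3.1** *If MON, EC and ORI hold, then DAVI and AVI each have a solution.* ⋄

**Proof** Strict monotonicity of $q_i$ is not used below, so AVI is covered as the case $T=1$, $q_i=0$. Put

$$E_i(k):=t_i[k]-q_i(v_i(k))+\beta_iq_i(v_i(k+1)),\tag{4}$$

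and fix $M_i>\max\{x_i(0),\bar x_i\}$. For a large integer $l$, take the horizon $\min\{T,l\}$ and restrict each $x_i(k)$, $k\geq 1$, to $[1/l,M_i]$.

A continuous variational inequality on a non-empty compact convex subset of a Euclidean space has a solution [12]. So there is a point with $E_i(k)\le0$ if $x_i(k)<M_i$, and $E_i(k)\ge0$ if $x_i(k)>1/l$. If $x_i(k)=M_i$, then $v_i(k)\ge0\ge v_i(k+1)$, and EC gives $E_i(k)<0$, which is impossible. Thus $E_i(k)\le0$ always, with equality if $x_i(k)>1/l$.

In particular, the $t_i[k]$ are bounded above uniformly in $l$. Under ORI(b), Lemma 2.1(2) then keeps $y(k)$ away from $0$. So in both cases of ORI we can pass to the limit along a pointwise convergent subsequence as $l\to\infty$. □

By Propositions 2.1 and 3.1, AVI has a unique solution under the basic assumptions. We denote it by $\mathbf e$.

### 3.3 Runs

In this subsection MON is assumed. Fix a solution of DAVI and a number $M>0$ with $y(k)\le M$ for all $k\ge0$. Also fix integers $1\le A<B\le T$.

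**Definition 3.1** Let $c>0$ and $\sigma\in\{1,-1\}$. A *$c$-run* of $i$ with direction $\sigma$ is a maximal non-empty set

$$I=\{a+1,\dots,b\}\subseteq\{A+1,\dots,B\}$$

on which $\sigma v_i>c$. It is *complete* if $\sigma v_i(a)\le c$ and $\sigma v_i(b+1)\le c$. The set of all $c$-runs of $i$, in either direction, is denoted by $\mathcal R_i(c)$. ⋄

By maximality, $\sigma v_i(a)>c$ is possible only if $a=A$, and $\sigma v_i(b+1)>c$ only if $b=B$.

For a run $I$, let $P^-$ and $P^+$ be the states of $i$ in periods $a$ and $b$, labelled so that $P^+$ has the larger size. Put

$$m(I):=m(P^-,P^+),\qquad D(I):=g_i(P^-)-g_i(P^+),\qquad\varphi(I):=\sum_{k\in I}\frac{\nabla s_i(k)\,\nabla y(k)}{|v_i(k)|}.$$

**Lemma 3.2** *Let $I$ be a $c$-run of $i$ with direction $\sigma$, and put $\pi(k):=\sigma\big(q_i(v_i(k))-q_i(\sigma c)\big)$.*

1. *$D(I)\le\pi(a)+\beta_i\pi(b+1)-\pi(b)$.*
2. *If $I$ is complete, then $D(I)\le-\pi(b)<0$ and $m(I)<0$.*
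3. *$\varphi(I)\le m(I)$ and $\varphi(I)\le1+\ln(M/c)$.* ⋄

**Proof** 1. The state $P^+$ has positive size, so (2) is an equality there. Subtracting it from the inequality (2) at $P^-$ gives

$$D(I)\le\sigma\Big(q_i(v_i(a))-\beta_iq_i(v_i(a+1))-q_i(v_i(b))+\beta_iq_i(v_i(b+1))\Big).$$

The right-hand side equals $\pi(a)-\beta_i\pi(a+1)-\pi(b)+\beta_i\pi(b+1)$, and $\pi(a+1)>0$.

2. Completeness means $\pi(a)\le0$ and $\pi(b+1)\le0$. Also $\pi(b)>0$. Now use part 1 and Lemma 2.2(2).

3. Order the states in periods $a,\dots,b$ by size, which reverses time if $\sigma=-1$. Then $\varphi(I)$ is the sum in Lemma 2.2(1), and the first bound follows. The first term of this sum is at most $1$. The remaining terms only involve sizes in $]c,M]$, so Lemma 2.2(1) and (3) give the second bound. □

The next lemma is the dynamic counterpart of the equation $\sum_is_i=1$. For $0\le u\le M$ put

$$h(u):=\int_0^u\big(1+\ln(M/c)\big)\,dc.$$

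The function $h$ is continuous and increasing, with $h(0)=0$ and $h(M)=2M$.

**Lemma 3.3** *We have*

$$\sum_{i\in N}\int_0^\infty\sum_{I\in\mathcal R_i(c)}\varphi(I)\,dc\ \ge\ 0,\tag{5}$$

*and consequently*

$$\sum_{i\in N}\int_0^\infty\sum_{\substack{I\in\mathcal R_i(c)\\ I\text{ complete}}}|m(I)|\,dc\ \le\ \sum_{i\in N}\Big(h(|v_i(A)|)+h(|v_i(B+1)|)\Big).\quad\diamond\tag{6}$$

**Proof** Period $k$ belongs to a $c$-run of $i$ exactly when $c<|v_i(k)|$. So the left-hand side of (5) is the sum of $\nabla s_i(k)\nabla y(k)$ over all pairs $(i,k)$ with $A<k\le B$ and $v_i(k)\ne0$.

The sum over all pairs with $A<k\le B$ is zero, because $\sum_i\nabla s_i(k)=0$. The omitted terms are non-positive: if $s_iy$ is unchanged, then $s_i$ and $y$ cannot move strictly in the same direction. This proves (5).

A complete run has $\varphi(I)\le-|m(I)|$ by Lemma 3.2. An incomplete run has $a=A$ and $c<|v_i(A)|$, or $b=B$ and $c<|v_i(B+1)|$. It contributes at most $1+\ln(M/c)$. Inserting these bounds into (5) gives (6). □

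**Lemma 3.4** *For $0<\varepsilon<M$ there is $\alpha(\varepsilon)>0$, depending only on $\varepsilon$, $M$ and the functions $t_i,q_i$, with the following property. Suppose $A<k\le B$ and $|v_i(k)|>\varepsilon$. Suppose also that for each $c\in\,]\varepsilon/2,\varepsilon[$ the $c$-run $I_c$ of $i$ containing $k$ is complete. Then*

$$\int_{\varepsilon/2}^\varepsilon|m(I_c)|\,dc\ge\alpha(\varepsilon).\quad\diamond$$

**Proof** Put $L:=\lceil2M/\varepsilon\rceil$ and $\delta:=\varepsilon/(4L)$. As $0\le x_i\le M$, each $I_c$ has fewer than $L$ elements. So, as $c$ varies, the last period $b$ of $I_c$ takes at most $L$ values. It follows that $|v_i(b)|\ge c+\delta$ for all $c\in\,]\varepsilon/2,\varepsilon[$ outside a set of measure at most $L\delta=\varepsilon/4$.

For these $c$, Lemma 3.2(2) gives

$$-D(I_c)\ge\eta:=\min\{q_j(u+\delta)-q_j(u)\mid j\in N,\ |u|\le M\}>0.$$

Moreover, $P^+$ has size at least $\varepsilon/2$. Lemma 2.2(3) yields $|m(I_c)|\ge\omega$. Take $\alpha(\varepsilon):=\varepsilon\omega/4$. □

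### 3.4 Convergence

**Theorem 3.1** *Suppose the basic assumptions hold, and let the $q_i$ be as in Sect. 3.1.*

1. *AVI has a unique solution $\mathbf e$. DAVI has a solution for every horizon, every initial point and all discount factors.*
2. *For all $\varepsilon,R>0$ there is a number $K$, independent of $T$ and of $\beta_1,\dots,\beta_n\in[0,1]$, such that every solution of DAVI with $\|\mathbf x(0)\|\le R$ satisfies*
$$\|\mathbf x(k)-\mathbf e\|\le\varepsilon\qquad(K\le k\le T).$$

*In particular, for $T=\infty$ every solution of DAVI converges to $\mathbf e$.* ⋄

**Proof** 1. This was shown in Sect. 3.2.

2. By Lemma 3.1 we may take $M:=\sum_i\max\{R,\bar x_i\}$ for all solutions under consideration. Let $0<\varepsilon<M$, and call a period $k$ *$\varepsilon$-fast* if $|v_i(k)|>\varepsilon$ for some $i$.

*Step 1: the number of $\varepsilon$-fast periods is uniformly bounded.* Take $A=1$ and any finite $B$ with $1<B\le T$, and let $L=\lceil2M/\varepsilon\rceil$. Runs of level $c>\varepsilon/2$ have fewer than $L$ elements. So such a run is complete if it contains a period $k$ with $L<k\le B-L$.

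Add the inequalities of Lemma 3.4 over all $\varepsilon$-fast periods in this range. Each run is counted at most $L$ times, and the right-hand side of (6) is at most $4nM$. As $B$ is arbitrary, the total number of $\varepsilon$-fast periods is at most

$$K(\varepsilon):=2L+4nML/\alpha(\varepsilon).$$

*Step 2: all $\varepsilon$-fast periods occur early.* Choose $0<\delta\le\varepsilon/2$ with $2n\,h(\delta)<\alpha(\varepsilon)$. Suppose that some period $k>K(\delta)+1$ is $\varepsilon$-fast.

By Step 1 there is $A$ with $1\le A<k$ that is not $\delta$-fast. There is also a finite $B$ with $k\le B\le T$ such that $B+1$ is not $\delta$-fast; for finite $T$ take $B=T$. With this choice of $A$ and $B$, all runs of level $c>\varepsilon/2$ are complete. Lemma 3.4 and (6) give $\alpha(\varepsilon)\le2n\,h(\delta)$, a contradiction.

Thus $\mathbf v(k)\to\mathbf 0$ as $k\to\infty$, uniformly over all solutions under consideration.

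*Step 3: identification of the limit.* Suppose part 2 is false. Then there are solutions $\mathbf x^l$, each with its own horizon and discount factors, and periods $k_l\to\infty$ such that $\mathbf x^l(k_l)\to\mathbf z\ne\mathbf e$. By Step 2, the right-hand sides of (2) in these periods tend to $0$.

Under ORI(b), Lemma 2.1(2) shows that $\mathbf z\ne\mathbf 0$. So in both cases of ORI, each $t_i$ is finite and continuous at $(z_i,z_N)$. Passing to the limit in (2) shows that $\mathbf z$ solves AVI, a contradiction. □

### 3.5 Rate of Convergence and Computation

**Theorem 3.2** *Suppose the basic assumptions hold, and consider a solution of DAVI with $y(k)\le M$ for all $k\geq 0$. Let $k_0\ge1$, $\kappa>0$ and $0<\mu\le\lambda$. Suppose that for every $i\in N$:*

*(a) $q_i$ is $\kappa$-Lipschitz on $[-M,M]$;*

*(b) from period $k_0$ on, the states of $i$ lie in a rectangle in $[0,1]\times\,]0,M]$ on which the difference quotients of $g_i$ with respect to $s$, and with respect to $\ln y$, belong to $[-\lambda,-\mu]$.*

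*Put $\Lambda:=\kappa\lambda M/\mu^2$ and $\theta:=\sqrt{\Lambda/(1+\Lambda)}$. Then*

$$\|\mathbf v(k)\|\le\sqrt{1+\Lambda}\;\theta^{\,k-k_0}\|\mathbf v(k_0)\|\qquad(k_0\le k\le T).$$

*If $T=\infty$, then $\|\mathbf x(k)-\mathbf e\|$ is at most $\theta/(1-\theta)$ times the right-hand side.* ⋄

**Proof** Take $k_0\le A<B\le T$ with $B$ finite. Consider a run $I$ with $P^\pm=(s^\pm,y^\pm)$, and put $d_1:=s^+-s^-$ and $d_2:=\ln(y^+/y^-)$. By (b), $D(I)=a_1d_1+a_2d_2$ for some $a_1,a_2\in[\mu,\lambda]$. The difference of the two sizes is

$$d(I):=\sum_{k\in I}|v_i(k)|=y^+d_1+s^-(y^+-y^-)\le M\big((d_1)_++(d_2)_+\big).$$

If one of $d_1,d_2$ is negative, then the other is positive and $m(I)\le\min\{d_1,d_2\}$. Hence $D(I)\ge\lambda m(I)+\mu\,d(I)/M$. If neither is negative, then $D(I)\ge\mu\,d(I)/M$ and $m(I)\le d_2\le D(I)/\mu$. In both cases

$$\lambda\,m(I)+\frac\mu M\,d(I)\le\frac{2\lambda}\mu\,D(I)_+ .\tag{7}$$

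By Lemma 3.2(1) and (a),

$$\sum_{I\in\mathcal R_i(c)}D(I)_+\le\kappa\big(|v_i(A)|-c\big)_++\kappa\big(|v_i(B+1)|-c\big)_+ .$$

Further, $\int_0^\infty\sum_{I\in\mathcal R_i(c)}d(I)\,dc=\sum_{k=A+1}^Bv_i(k)^2$. Now sum (7) over all runs and players, integrate over $c$, and use $\varphi(I)\le m(I)$ and (5). This gives

$$\sum_{k=A+1}^B\|\mathbf v(k)\|^2\le\Lambda\big(\|\mathbf v(A)\|^2+\|\mathbf v(B+1)\|^2\big).$$

Take $B=T$ if $T$ is finite, and otherwise let $B\to\infty$ and use Theorem 3.1. With $S(k):=\sum_{j=k}^T\|\mathbf v(j)\|^2$ we obtain $S(A+1)\le\Lambda(S(A)-S(A+1))$. Hence $S(A+1)\le\theta^2S(A)$ and $S(k_0)\le(1+\Lambda)\|\mathbf v(k_0)\|^2$. This proves the first statement. The second follows from $\mathbf e-\mathbf x(k)=\sum_{j>k}\mathbf v(j)$. □

The formula for $\theta$ contains neither $n$, nor $T$, nor the discount factors. By Theorem 3.1, condition (b) holds for suitable $k_0,\mu,\lambda$ if $\mathbf e\ne\mathbf 0$ and each $t_i$ is continuously differentiable near $(e_i,e_N)$, with $D_1t_i<0$ and $(e_iD_1+e_ND_2)t_i<0$ at that point.

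For $\beta_i=0$ and linear $q_i$, DAVI is the proximal point method [15] for AVI with player-specific step sizes. So under the basic assumptions this method converges from every initial point, for all constant step sizes. This is so although AVI need not be monotone; see Sect. 6.3.

## 4 SS-Technique; Continuous Time

### 4.1 Setting

Let $r_i\ge0$ be discount rates. Suppose that each $q_i:\mathbb R\to\mathbb R$ is continuous with $q_i(0)=0$, and that for some $\nu>0$

$$q_i(u')-q_i(u)\ge\nu(u'-u)\qquad(u<u').\tag{8}$$

Consider a bounded continuously differentiable function $\mathbf x:\mathbb R_{++}\to\mathbb R^n_+$. Write $v_i:=\dot x_i$, $Q_i:=q_i\circ v_i$, $y:=x_N$ and $t_i[\tau]:=t_i(x_i(\tau),y(\tau))$. We call $\mathbf x$ a *solution of CAVI* if, for every $i$, the function $t_i[\cdot]$ is locally integrable and

$$G_i(\tau):=e^{-r_i\tau}Q_i(\tau)+\int_1^\tau e^{-r_i\zeta}\,t_i[\zeta]\,d\zeta$$

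is decreasing, and locally constant on $\{x_i>0\}$. On the latter open set, $Q_i$ is then continuously differentiable and satisfies the Euler equation

$$t_i[\tau]=r_iQ_i(\tau)-\dot Q_i(\tau).\tag{9}$$

### 4.2 Convergence

**Lemma 4.1** *If MON holds, then for each solution of CAVI there is $K>0$ such that $v_i^2\le2Kx_i$ on $[3,\infty[$ for all $i$.* ⋄

**Proof** Let $y\le M$ and $t_i[\cdot]\ge-K_0$ with $K_0\ge0$. As $G_i$ is decreasing,

$$Q_i(\tau')\le e^{r_i(\tau'-\tau)}\big(Q_i(\tau)+K_0(\tau'-\tau)\big)\qquad(\tau<\tau').\tag{10}$$

By the mean value theorem, each interval of length $1$ contains a point with $|v_i|\le M$. Applying (10) with such a point before, and with one after, a given time shows that $Q_i$ is bounded on $[2,\infty[$.

By (8) and (10), there is therefore $K>0$ with $|v_i(\tau)|\le K$ and $v_i(\tau')-v_i(\tau)\le K(\tau'-\tau)$ for $2\le\tau<\tau'\le\tau+1$.

Let $\tau\ge3$. If $v_i(\tau)>0$, integrate $v_i(\tau-u)\ge v_i(\tau)-Ku$ over $0\le u\le v_i(\tau)/K$. As $x_i\ge0$, this gives $x_i(\tau)\ge v_i(\tau)^2/(2K)$. If $v_i(\tau)<0$, use $v_i(\tau+u)\le v_i(\tau)+Ku$ in the same way. □

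**Theorem 4.1** *Suppose the basic assumptions hold, and let the $q_i$ be as in Sect. 4.1. Then, for all $r_1,\dots,r_n\ge0$, every solution of CAVI converges to $\mathbf e$ as $\tau\to\infty$.* ⋄

**Proof** Let $y\le M$, take $K$ from Lemma 4.1, and put $\bar c:=\sqrt{2KM}$. We work on $[3,\infty[$, where $|v_i|\le\bar c$.

*Step 1: the analogue of (5).* Put $H_i:=\dot s_i\dot y$ where $y>0$, and $H_i:=0$ elsewhere. Then $\sum_iH_i=0$, and $H_i=0$ where $x_i=0$. Where $x_i>0$, the identity $v_i=y\dot s_i+s_i\dot y$ gives

$$4x_iH_i\le v_i^2,\qquad H_i\le v_i\,\dot y/y,\qquad H_i\le v_i\,\dot s_i/s_i.\tag{11}$$

So $H_i\le K/2$. As the $H_i$ sum to zero, they are bounded. Moreover, $H_i\le0$ where $v_i=0$. For $B>3$, Fubini's theorem now yields

$$\sum_{i\in N}\int_0^{\bar c}F_i(c)\,dc\ge0,\qquad\text{where }F_i(c):=\int_{]3,B[\,\cap\{|v_i|>c\}}\frac{H_i}{|v_i|}\,d\tau.\tag{12}$$

*Step 2: runs.* A $c$-run of $i$ is now a connected component $I=\,]a,b[$ of $]3,B[\,\cap\{|v_i|>c\}$. It is complete if $3<a$ and $b<B$. Define $m(I)$ and $D(I)$ as in Sect. 3.3. On $[a,b]$ we have $x_i\ge c^2/(2K)$. Hence (11) and (3) give

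$$\int_I\frac{H_i}{|v_i|}\,d\tau\le m(I)\le\ln(\bar c/c).$$

If $I$ is complete with direction $\sigma$, then $Q_i(a)=Q_i(b)$ and $\sigma\dot Q_i(a)\ge0\ge\sigma\dot Q_i(b)$. By (9),

$$-D(I)=\sigma\big(\dot Q_i(a)-\dot Q_i(b)\big)\ge|\dot Q_i(a)|.\tag{13}$$

For every compact set $Z\subseteq\{x_i>0\}$, (8) implies

$$\operatorname{meas}v_i(Z)\le\frac1\nu\operatorname{meas}Q_i(Z)\le\frac1\nu\int_Z|\dot Q_i|\,d\tau.\tag{14}$$

In particular, $v_i$ maps $\{x_i>0,\ \dot Q_i=0\}$ onto a null set. So by (13) and Lemma 2.2(2), for almost every $c$ all complete $c$-runs have $m(I)<0$. There are at most two incomplete $c$-runs. Hence $F_i(c)\le2\ln(\bar c/c)$ for almost every $c\in\,]0,\bar c[$.

*Step 3: $\mathbf v(\tau)\to\mathbf 0$.* Fix $i$ and $\varepsilon>0$, and put $L:=2M/\varepsilon$ and $\eta:=\nu\varepsilon/(4L)$. Suppose that $|v_i|>\varepsilon$ at times $\tau_1<\dots<\tau_p$, where $\tau_1>3+L$ and all gaps exceed $L$. Take $B>\tau_p+L$. Runs of level $c\ge\varepsilon/2$ have length at most $L$. So for $c\in[\varepsilon/2,\varepsilon[$, the $c$-runs containing $\tau_1,\dots,\tau_p$ are complete and distinct.

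Apply (14) to the set of points with $|\dot Q_i|\le\eta$ in the closure of the $(\varepsilon/2)$-run containing $\tau_j$. It follows that, for all $c$ in a subset of $]\varepsilon/2,\varepsilon[$ of measure at least $\varepsilon/4$, the $c$-run containing $\tau_j$ has $|\dot Q_i(a)|>\eta$. By (13) and Lemma 2.2(3), such a run has $m(I)\le-\omega$, where $\omega>0$ does not depend on $c$, $j$ or $p$.

As $\int_0^{\bar c}\ln(\bar c/c)\,dc=\bar c$, inequality (12) gives $0\le2n\bar c-p\,\omega\varepsilon/4$. So $p$ is bounded, and $|v_i|\le\varepsilon$ eventually.

*Step 4: identification of the limit.* Let $\tau_l\to\infty$ and $\mathbf x(\tau_l)\to\mathbf z$. By Step 3, $\mathbf x(\tau_l+\zeta)\to\mathbf z$ uniformly for $\zeta\in[0,1]$. Also

$$\int_0^1e^{-r_i\zeta}\,t_i[\tau_l+\zeta]\,d\zeta\le Q_i(\tau_l)-e^{-r_i}Q_i(\tau_l+1)\to0,$$

with equality for large $l$ if $z_i>0$. Under ORI(b), Lemma 2.1 excludes $\mathbf z=\mathbf 0$. Passing to the limit shows that $\mathbf z$ solves AVI. Thus $\mathbf z=\mathbf e$. □

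## 5 Irreversible Investment

### 5.1 Setting

We return to discrete time, with $T=\infty$. Now $x_i$ is a capital stock, of which a common fraction $\gamma\in[0,1[$ survives each period. Costs depend on the gross investment

$$u_i(k):=x_i(k)-\gamma x_i(k-1),$$

which must be non-negative. This is an $n$-player discrete-time version of the model in [7]. Let $\beta_i\in[0,1]$, and let each $q_i:\mathbb R_+\to\mathbb R$ be continuous, strictly increasing and unbounded. The basic assumptions are replaced by the following Fisher–Hahn condition (cf. [11]).

**FH.** Each $t_i$ is real-valued and continuous on $\Delta$, strictly decreasing in its first variable, and decreasing in its second.

A *solution of IAVI* is a bounded sequence, starting at a given $\mathbf x(0)\in\mathbb R^n_+$, such that for all $i$ and $k\ge1$ we have $u_i(k)\ge0$ and

$$w_i(k):=\sum_{j\ge0}(\beta_i\gamma)^j\,t_i[k+j]\le q_i(u_i(k)),\quad\text{with equality if }u_i(k)>0.\tag{15}$$

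Note that $t_i[k]=w_i(k)-\beta_i\gamma\,w_i(k+1)$. Put

$$\tilde t_i(x,y):=t_i(x,y)-(1-\beta_i\gamma)\,q_i\big((1-\gamma)x\big).$$

### 5.2 Existence and Convergence

**Theorem 5.1** *In the setting of Sect. 5.1, suppose FH holds.*

1. *IAVI has a solution for every initial point.*
2. *The aggregative variational inequality for $\tilde t_1,\dots,\tilde t_n$ has a unique solution $\tilde{\mathbf e}$, and every solution of IAVI converges to $\tilde{\mathbf e}$.* ⋄

**Proof** 1. Choose $U$ with $q_i(U)>t_i(0,0)_+/(1-\gamma)$ for all $i$. Investments $u_i(k)\in[0,U]$ determine bounded stocks and numbers $w_i(k)<q_i(U)$. Map them to the investments $q_i^{-1}(\max\{w_i(k),q_i(0)\})$. In the product topology, this is a continuous map of a compact convex set into itself. By the Schauder–Tychonoff theorem it has a fixed point, and a fixed point satisfies (15).

2. The $\tilde t_i$ satisfy MON, LFH′ and RA. By Proposition 2.1 and part 1, it suffices to show that each limit point of a solution of IAVI solves (1) for the $\tilde t_i$. Fix a solution with $y(k)\le M$ for all $k$.

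*Step 1: $\nabla y(k)\to0$.* Fix $i$ and $c>0$. Let $\chi(k):=1$ if $u_i(k)>c$, and $\chi(k):=0$ otherwise. By (15), $\chi(k)=1$ if and only if $w_i(k)>q_i(c)$. Put $\vartheta:=(1-\beta_i\gamma)q_i(c)$ and

$$\Phi(x):=\sup\big(\{0\}\cup\{y\mid x\le y\le M,\ t_i(x,y)>\vartheta\}\big),\qquad z(k):=y(k)-\Phi(x_i(k)).$$

By FH, $\Phi:\mathbb R_+\to[0,M]$ is decreasing.

If $\chi(a)=0$ and $\chi(a+1)=1$, then $t_i[a]\le\vartheta$, so $z(a)\ge0$. If $\chi(b)=1$ and $\chi(b+1)=0$, then $t_i[b]>\vartheta$, so $z(b)\le0$. Telescoping over the blocks on which $\chi=1$ gives, for every $B$,

$$\sum_{k=1}^B\chi(k)\nabla z(k)\le2M.$$

Next put $\xi:=c/(1-\gamma)$ and $\Psi(x):=\Phi(\max\{x,\xi\})$. We have

$$x_i(k)-\xi=\gamma\big(x_i(k-1)-\xi\big)+u_i(k)-c.$$

So in period $k$, $\min\{x_i,\xi\}$ does not fall if $\chi(k)=1$, and $\max\{x_i,\xi\}$ does not rise if $\chi(k)=0$. Since $\Phi(x)=\Psi(x)+\Phi(\min\{x,\xi\})-\Phi(\xi)$, in both cases

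$$\chi(k)\,\nabla(\Phi\circ x_i)(k)\le\nabla(\Psi\circ x_i)(k).$$

Together, these estimates give $\sum_{k=1}^B\chi(k)\nabla y(k)\le3M$. Integrate over $c\in\,]0,M[$ and sum over $i$. As $\sum_iu_i(k)=y(k)-\gamma y(k-1)$, we obtain

$$3nM^2\ge\sum_{k=1}^B\big(y(k)-\gamma y(k-1)\big)\nabla y(k)=\frac{1+\gamma}2\sum_{k=1}^B(\nabla y(k))^2+\frac{1-\gamma}2\big(y(B)^2-y(0)^2\big).$$

Hence $\sum_k(\nabla y(k))^2<\infty$.

*Step 2: identification of the limit.* Let $\mathbf z$ be a limit point of the solution. By a diagonal argument and Step 1, $\mathbf z$ lies on a two-sided sequence with non-negative investments that satisfies (15) and has the constant aggregate $y:=z_N$.

Fix $i$. Let $\Omega$ be the set of all two-sided sequences $x_i$ in $[0,y]$ that satisfy $u_i\ge0$ and (15) with $t_i[k]=t_i(x_i(k),y)$. This set is non-empty, compact and shift-invariant. So its members have a largest value $x^*$ and a smallest value $x_*$, each attained in period $0$ by some member.

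Suppose $x_i(0)=x^*>0$. Then $u_i(0)\ge(1-\gamma)x^*\ge u_i(1)$. Hence $w_i(0)\ge q_i((1-\gamma)x^*)\ge w_i(1)$, which gives $\tilde t_i(x^*,y)\ge0$. In the same way, $\tilde t_i(x_*,y)\le0$ if $x_*>0$.

The last inequality also holds if $x_i(0)=x_*=0$. For $\gamma=0$ this is (15). For $\gamma>0$ we have $x_i(k)=u_i(k)=0$ for all $k\le0$, and so

$$\frac{t_i(0,y)}{1-\beta_i\gamma}=\lim_{k\to-\infty}w_i(k)\le q_i(0).$$

As $\tilde t_i(\cdot,y)$ is strictly decreasing, we conclude that $x_*=x^*=z_i$. Moreover, $\tilde t_i(z_i,y)\le0$, with equality if $z_i>0$. □

## 6 Variational Inequalities and Open-Loop Nash Equilibria

### 6.1 Setting

Consider a stage game with strategy sets $\mathbb R_+$ and Borel measurable payoff functions $f_i$ that are bounded on bounded sets. Suppose that $D_if_i(\mathbf x)=t_i(x_i,x_N)$ for all $\mathbf x$. The derivative is one-sided if $x_i=0$, and may be $+\infty$ at $\mathbf x=\mathbf 0$, as for the almost smooth games of [21].

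Given $\mathbf x(0)\in\mathbb R^n_+$, we form three games in strategic form. Their Nash equilibria are called *open-loop equilibria*. In each game $C_i$ is a cost function with derivative $q_i$.

- In $\Gamma_1$, the $q_i$ are as in Sect. 3.1 and $0<\beta_i<1$. Player $i$ chooses a bounded non-negative sequence $x_i$ and receives $\sum_{k=1}^T\beta_i^{k-1}\big(f_i(\mathbf x(k))-C_i(v_i(k))\big)$.
- In $\Gamma_2$, the $q_i$ are as in Sect. 4.1 and $r_i>0$. Player $i$ chooses a bounded locally Lipschitz function $x_i:\mathbb R_+\to\mathbb R_+$ with the given initial value and receives $\int_0^\infty e^{-r_i\tau}\big(f_i(\mathbf x(\tau))-C_i(\dot x_i(\tau))\big)\,d\tau$.
- In $\Gamma_3$, the $q_i$ and $\gamma$ are as in Sect. 5.1 and $0<\beta_i<1$. Player $i$ chooses a bounded non-negative sequence $u_i$ and receives $\sum_{k\ge1}\beta_i^{k-1}\big(f_i(\mathbf x(k))-C_i(u_i(k))\big)$.

### 6.2 Turnpike Theorem

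**Proposition 6.1**

1. *Under MON, the open-loop equilibria of $\Gamma_1$ are exactly the solutions of DAVI.*
2. *Under MON, each open-loop equilibrium of $\Gamma_2$ is a solution of CAVI.*
3. *Under FH, the open-loop equilibria of $\Gamma_3$ correspond exactly to the solutions of IAVI.* ⋄

**Proof** FH implies MON. Raising $x_i$ lowers neither $s_i$ nor $x_N$, so under MON $D_if_i$ is decreasing in $x_i$. Hence $f_i$ is concave in $x_i$. A discontinuity at the origin does no harm: it requires $D_if_i(\mathbf 0)=+\infty$, so the value there is below the limit from the right.

1. The derivative of the payoff of $i$ with respect to $x_i(k)$ is $\beta_i^{k-1}E_i(k)$, with $E_i$ as in (4). So (2) is necessary. Conversely, along a solution the $t_i[k]$ are bounded. By concavity and summation by parts, the gain from a deviation to $x_i'$ is at most

$$\sum_k\beta_i^{k-1}E_i(k)\big(x_i'(k)-x_i(k)\big)\le0.$$

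2. Equilibrium payoffs are finite, since a constant strategy gives a finite payoff. Let $\psi\ge0$ be smooth with compact support in $\mathbb R_{++}$. Replace $x_i$ by $x_i+\epsilon\psi$ and let $\epsilon\downarrow0$. Concavity and monotone convergence give

$$\int e^{-r_i\tau}\big(t_i[\tau]\,\psi-Q_i\,\dot\psi\big)\,d\tau\le0.$$

Equality holds if $\psi$ is supported in $\{x_i>0\}$, because then both signs of $\epsilon$ are feasible. As $t_i[\cdot]$ is bounded below, it is locally integrable. Moreover, $G_i$ agrees almost everywhere with a decreasing function that is locally constant on $\{x_i>0\}$.

The function $q_i$ is an increasing homeomorphism of $\mathbb R$. So a representative of $v_i$ has one-sided limits with $v_i(\tau-)\ge v_i(\tau+)$, and equality holds where $x_i>0$. Where $x_i=0$, feasibility gives $v_i(\tau-)\le0\le v_i(\tau+)$. Thus $x_i$ is continuously differentiable on $\mathbb R_{++}$, and $\mathbf x$ solves CAVI.

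3. Argue as in part 1. The derivative with respect to $u_i(k)$ is $\beta_i^{k-1}\big(w_i(k)-q_i(u_i(k))\big)$. □

**Theorem 6.1**

1. *Suppose the basic assumptions hold. Then $\mathbf e$ is the unique Nash equilibrium of the stage game. The game $\Gamma_1$ has an open-loop equilibrium, and all its open-loop equilibria satisfy the uniform estimate of Theorem 3.1(2). Every open-loop equilibrium of $\Gamma_2$, and of $\Gamma_1$ with $T=\infty$, converges to $\mathbf e$.*
2. *Suppose FH holds. Then $\Gamma_3$ has an open-loop equilibrium, and in every open-loop equilibrium the stocks converge to $\tilde{\mathbf e}$.* ⋄

**Proof** By concavity, the Nash equilibria of the stage game are the solutions of AVI. The rest follows from Proposition 6.1 and Theorems 3.1, 4.1 and 5.1. □

### 6.3 Application to Cournot Oligopolies and Contests

Let $f_i(\mathbf x)=p(x_N)x_i-c_i(x_i)$ for $\mathbf x\ne\mathbf 0$, and $f_i(\mathbf 0)=-c_i(0)$. Suppose that $p:\mathbb R_{++}\to\mathbb R$ and $c_i:\mathbb R_+\to\mathbb R$ are continuously differentiable. Write $\rho(y):=yp(y)$ for the industry revenue. The conditions below are essentially the static uniqueness conditions of Murphy, Sherali and Soyster [14].

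**Proposition 6.2** *Suppose that $p'<0$ and that $\rho$ is concave. Suppose that, for every $i$, $c_i$ is convex, $\rho'-c_i'$ has at most one zero, and $p(\bar x_i)<c_i'(\bar x_i)$ for some $\bar x_i>0$. Then the basic assumptions hold, and so Theorem 6.1(1) applies.* ⋄

**Proof** On $]0,M]$ the concave function $\rho$ is bounded above, and $\rho(y)\ge yp(M)$. So $f_i$ is bounded on bounded sets. We have $t_i(0,0)=p(0+)-c_i'(0)$ and, for $y>0$,

$$g_i(s,y)=p(y)+syp'(y)-c_i'(sy)=(1-s)p(y)+s\rho'(y)-c_i'(sy).$$

The first expression is strictly decreasing in $s$ and at most $p(y)-c_i'(sy)$. The second is decreasing in $y$, strictly so if $s<1$. Together with the condition on $\rho'-c_i'$, this gives MON, LFH′, RA and EC.

If $p(0+)$ is finite, then concavity of $\rho$ gives $\rho'(0+)=p(0+)$, and ORI(a) holds. Otherwise the second expression gives ORI(b). □

The choice $p(y)=1/y$ covers Tullock contests with arbitrary continuously differentiable, strictly increasing, convex costs, including linear ones. Player-specific prize values are absorbed by rescaling $c_i$ and $C_i$.

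Theorem 6.1(2) applies if the $c_i$ are convex and $p$ is twice continuously differentiable on $\mathbb R_+$ with $p'<0$ and $p'(y)+yp''(y)\le0$.

These games need not be diagonally concave for any weights. Take two firms with positive linear costs and $p(y)=1-y^8$, so that both parts of Theorem 6.1 apply. At $(y,0)$ with $y>0$, the Jacobi matrix of $-(D_1f_1,D_2f_2)$ is

$$8y^7\begin{pmatrix}9&8\\1&2\end{pmatrix}.$$

By symmetry we may suppose that the weights satisfy $a_1\ge a_2>0$. Diagonal concavity requires $(8a_1+a_2)^2\le72a_1a_2$. But $(8a_1+a_2)^2-81a_1a_2=(64a_1-a_2)(a_1-a_2)\ge0$.

### 6.4 Single Crossing Is Not Enough

Assumption MON cannot be dropped, even for a stage game that has the best replies of a Tullock contest.

**Example 6.1** Let $n=2$, $T=\infty$, $\beta_1=\beta_2=\frac12$ and $C_i(v)=v^2/2$. Put $V_1=200000$ and $V_2=1010$. For $j\ne i$ let

$$f_i(\mathbf x)=a_i(x_j)\Big(\frac{V_ix_i}{x_1+x_2}-x_i\Big),\qquad f_i(\mathbf 0)=0,$$

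where $a_i:\mathbb R_+\to\mathbb R_{++}$ is smooth. The factor $a_i(x_j)$ does not affect best replies, and $f_i$ is concave in $x_i$. On $\Delta^+$,

$$t_i(x,y)=a_i(y-x)\,\frac{V_i(y-x)-y^2}{y^2}.$$

So LFH′, RA, EC and ORI(b) hold for every choice of the $a_i$. Consider the following path of period $4$, with $\mathbf x(0)=\mathbf x(4)$.

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $x_1(k)$ | 1040 | 1010 | 960 | 990 |
| $x_2(k)$ | 6 | 1 | 4 | 9 |
| $V_1x_2(k)-y(k)^2$ | 105884 | −822121 | −129296 | 801999 |
| $v_1(k)-\frac12v_1(k+1)$ | 65 | −5 | −65 | 5 |
| $V_2x_1(k)-y(k)^2$ | −43716 | −2021 | 40304 | 1899 |
| $v_2(k)-\frac12v_2(k+1)$ | −0.5 | −6.5 | 0.5 | 6.5 |

For each player and period, the two sides of (2) are nonzero and have the same sign. The four values of $x_j(k)$ are distinct. So $a_i$ can be chosen such that (2) holds with equality throughout. The sufficiency argument in Proposition 6.1(1) uses only concavity and boundedness. Thus this periodic path is an open-loop equilibrium of $\Gamma_1$.

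For $a_1=a_2=1$ the best replies in the stage game are the same, and all open-loop equilibria converge by Proposition 6.2. ⋄

## 7 Conclusions

The SS-technique has been carried over from static uniqueness to the long-run behaviour of forward-looking players. Under the basic assumptions, with adjustment costs as in Sects. 3.1 and 4.1, all open-loop equilibria approach the static equilibrium, whatever the number of players and their discounting. For Cournot oligopolies with concave industry revenue, the classical conditions for uniqueness thus also give a turnpike theorem. Under Fisher–Hahn conditions the method extends to irreversible investment with a common depreciation rate.

We have not addressed uniqueness of the equilibrium path, existence in continuous time, or feedback equilibria. Whether Theorem 5.1 remains true with player-specific depreciation rates, or under the basic assumptions in place of FH, is left open.
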